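# The Price of Underestimating the Rank in Multi-Task Temporal Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Zeng, Romberg and Doan (2025) evaluate many tasks at once by bootstrapping temporal-difference (TD) updates from a rank-$k$ truncated SVD of the value matrix. Their analysis requires $k$ to be at least the true rank. We ask what the method computes when $k$ is too small. We show that it turns the rank budget into a discount budget. Every limit evaluates $N$ orthonormal mixtures of the tasks exactly, each at its own discount factor, and these factors sum to $k\gamma$.

We then determine the cost. Let $H=1/(1-\gamma)$, and let $\epsilon$ be the best rank-$k$ approximation error. The worst error of a stable limit has order $H^{1/2}\epsilon$ on symmetric chains with nonnegative spectrum and $H\epsilon$ on all symmetric chains. On doubly stochastic chains it has order $H^{3/2}\epsilon$, up to a factor $\sqrt{\log H}$. In the first class, with generic rewards and nondegenerate noise, the algorithm converges almost surely from every initialization to a globally optimal low-rank approximation in the energy norm.

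## 1 Introduction

Reinforcement learning agents often predict many rewards in one environment. When the rewards are related, a few shared features can describe most of the value functions. They seldom describe all of them, so a learner that keeps $k$ features usually discards part of the signal.

This paper studies that situation for the truncated-SVD method of Bai et al. (2025). Those authors take $k$ to be at least the rank $r$ of the value matrix, and they point out that the effect of discarded components is hard to quantify. The difficulty is feedback. A retained direction receives bootstrapped value, which changes its chance of being retained. Our contributions are as follows.

- **Structure of the Limits.** Tied singular directions can share a rank slot. A direction that holds a share $\pi$ of a slot is evaluated exactly at discount $\pi\gamma$.

- **Three Approximation Exponents.** The error amplification of stable limits has exponent $1/2$, $1$ or $3/2$ in the horizon, depending on the class of chains. An arbitrarily small negative eigenvalue can raise the exponent from $1/2$ to $1$. The $H^{3/2}$ upper bound holds even when the iterates do not converge.

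- **Global Convergence.** On symmetric chains with nonnegative spectrum, the sampled iteration generically solves a nonconvex low-rank approximation problem to global optimality.

### 1.1 Related Work

**Low-Rank Multi-Task Learning.** Bai et al. (2025) state an $\mathcal O(\ln t/t)$ rate for $k\ge r$. We borrow their step of bounding the discarded part by the Eckart–Young theorem. Guo and Moothedath (2026) and Wang, Yang and Su (2026) study other algorithms under low-rank models.

**Approximation Factors for TD.** With fixed features, on-policy TD amplifies the best approximation error by at most $1/\sqrt{1-\gamma^2}$ (Tsitsiklis and Van Roy, 1997, 1999). Mou, Pananjady and Wainwright (2020) give instance-dependent factors and lower bounds. An oracle supplying the top $k$ singular vectors therefore achieves error at most $H^{1/2}\epsilon$ on every chain considered here. We measure the further cost of choosing features by truncation during learning.

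**Representations Learned by TD.** The closest results concern the mean dynamics of TD with a factored value matrix. Le Lan et al. (2023) identify the critical representations as invariant subspaces. For identity rewards they prove that nonleading ones are unstable, and they exhibit rotation on a three-cycle. Tang and Munos (2023) show that reversible chains give a gradient flow for the energy error.

Our equilibria with shares in $\{0,1\}$ correspond to those critical points, and our potential extends that energy. Fractional shares have no counterpart in those papers, and they produce the two larger exponents. We know of no earlier matching bounds on the approximation factor for features learned by TD.

**Tools.** Our potential involves the spectral $k$-support norm (McDonald, Pontil and Stamos, 2014). We view averaged thresholding as a generalized conditional gradient method, following Bach (2015) and, for quantization, Dockhorn et al. (2021). We also use differential inclusions (Benaïm, Hofbauer and Sorin, 2005), sliding modes (Utkin, 1992) and avoidance of unstable points (Pemantle, 1990).

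## 2 Problem Formulation

There are $d$ states and $N$ tasks. The evaluated policy has transition matrix $P$ and mean reward matrix $R\in\mathbb R^{d\times N}$ of rank $r$. Observed rewards are bounded and may have either sign. For $\gamma\in(0,1)$, put
$$A=\gamma P,\qquad M=I-A,\qquad V_*=M^{-1}R,\qquad H=\frac1{1-\gamma}.$$
We write $\|\cdot\|$ for the Frobenius or Euclidean norm. For symmetric $M$, the energy norm is $\|X\|_M^2=\langle X,MX\rangle$. Singular values are listed in decreasing order and padded with zeros.

Fix $1\le k<\min\{d,N\}$, and let $\mathbb P^k(V)$ be the set of best approximations of $V$ with rank at most $k$. Our benchmark is
$$\epsilon^2=\sum_{j>k}\sigma_j(V_*)^2 .$$

Throughout, $P$ is doubly stochastic. This is equivalent to $\|P\|_{\rm op}\le1$, which the proofs of Bai et al. also use. For a general irreducible chain, one can weight the rows by the square root of the stationary distribution, both in the SVD and in the error. Our upper bounds and convergence results then hold unchanged, with "reversible" in place of "symmetric".

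## 3 Truncated SVD with TD Learning and Its Mean Dynamics

> **Algorithm 1 (Bai et al., 2025).** Start from $V_0$. At time $t$, choose any $L_t\in\mathbb P^k(V_t)$. For each state $s$ and task $i$, sample a successor $s'$ and a reward $R_t(s,i)$, and set
> $$V_{t+1}(s,i)=V_t(s,i)+\alpha_t\big(R_t(s,i)+\gamma L_t(s',i)-V_t(s,i)\big).$$

We take $\alpha_t=a/(t+t_0)$ with $0<a\le t_0$, which includes the schedules of Bai et al. In matrix form,
$$V_{t+1}=V_t+\alpha_t(R+AL_t-V_t+w_t).\tag{1}$$
Unless stated otherwise, we use only that $w_t$ is a martingale difference with $\|w_t\|\le C(1+\|V_t\|)$. Constants $c,C>0$ may change from line to line.

Define the convex function
$$\phi(V)=\tfrac12\sum_{j\le k}\sigma_j(V)^2=\max_{\operatorname{rank}L\le k}\Big\{\langle V,L\rangle-\tfrac12\|L\|^2\Big\}.$$
The maximizers form $\mathbb P^k(V)$, so $\partial\phi(V)=\operatorname{conv}\mathbb P^k(V)$. The conjugate $\phi^*$ is finite, and $\phi^*(L)=\frac12\|L\|^2$ when $\operatorname{rank}L\le k$. Moreover,
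$$\phi^*(X)=\langle V,X\rangle-\phi(V)\iff X\in\partial\phi(V).\tag{2}$$
The mean dynamics of (1) are
$$\dot V\in R+A\,\partial\phi(V)-V.\tag{3}$$
An *equilibrium* is a matrix $V=R+AX$ with $X\in\partial\phi(V)$. It is *stable* if all solutions of (3) started in some ball around it converge to it uniformly.

We also track the averaged truncations $X_{t+1}=(1-\alpha_t)X_t+\alpha_tL_t$, with arbitrary $X_0$, and the residuals $\xi_t=V_t-R-AX_t$. The next two lemmas are proved in the Appendix.

**Lemma 1.** We have $\sup_t\mathbb E\|V_t\|^2<\infty$, uniformly over $t_0\ge a$ and bounded sets of $V_0$. Almost surely, $\zeta_t=\sum_{j\ge t}\alpha_jw_j$ exists, $\zeta_t\to0$, $\xi_t\to0$, and $\sum_t\alpha_t\|\xi_t\|<\infty$.

**Lemma 2.** If $\bar V$ is stable, then for every $V_0$ in some ball around $\bar V$, the probability that $V_t\to\bar V$ tends to one as $t_0\to\infty$.

Stable equilibria are thus limits of the sampled algorithm, reached from open sets of initializations under any tie-breaking rule.

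## 4 Main Results

Our first result applies to every initialization.

**Theorem 1.** Almost surely, $\limsup_t\|V_t-V_*\|\le H^{3/2}\epsilon$.

The second identifies the possible limits.

**Theorem 2.** A matrix $V$ is an equilibrium if and only if it has an orthonormal basis $b_1,\dots,b_N$ of right singular vectors and shares $\pi_j\in[0,1]$ such that
$$Vb_j=(I-\pi_j\gamma P)^{-1}Rb_j,\qquad \sum_j\pi_j=k,$$
where $\pi_j=1$ if $\|Vb_j\|>\sigma_k(V)$ and $\pi_j=0$ if $\|Vb_j\|<\sigma_k(V)$.

Almost surely, if $V_t$ converges, its limit is an equilibrium. If $P$ is symmetric, then almost surely every limit point is an equilibrium.

Our main result determines the error of stable limits.

**Theorem 3.** Let $\Gamma$ be the supremum of $\|\bar V-V_*\|/\epsilon$ over stable equilibria $\bar V$ and instances with $\epsilon>0$ and discount $\gamma$.

(a) Over symmetric positive semidefinite $P$,
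$$\Gamma=\gamma H^{1/2}.$$

(b) Over symmetric $P$,
$$\frac{\gamma H}{2\sqrt2}\le\Gamma\le4\gamma H.$$
For every $\beta\in(0,\frac12]$, the lower bound holds on a three-state chain with smallest eigenvalue $-\beta$.

(c) Over doubly stochastic $P$, for an absolute constant $c>0$ and all large $H$,
$$\frac{c\,H^{3/2}}{\sqrt{\log H}}\le\Gamma\le H^{3/2}.$$
The lower bound holds with three tasks and $k=2$.

In the first class, noise selects the best equilibrium. Put $K=V_*^\top MV_*$.

**Theorem 4.** Let $P$ be symmetric positive semidefinite and $k<r$. Assume that the conditional covariance of $w_t$ is at least $cI$. Assume also that:

- the positive eigenvalues of $K$ are distinct;
- $\sigma_k(V_*\Pi)\ne\|R(I-\Pi)\|_{\rm op}$ whenever $\Pi$ projects onto the span of $k$ of the corresponding eigenvectors.

Let $\Pi_*$ be the projector for the $k$ largest eigenvalues. Then, for every $V_0$, almost surely
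$$L_t\to V_*\Pi_*,\qquad V_t\to V_*\Pi_*+R(I-\Pi_*).$$
The matrix $V_*\Pi_*$ minimizes $\|L-V_*\|_M$ over ranks at most $k$, and the limit of $V_t$ has error at most $\gamma H^{1/2}\epsilon$.

Independent reward noise of positive variance gives the covariance condition. The other two conditions are generic. To see this, write $R=M^{1/2}U\operatorname{diag}(\sqrt\lambda)B^\top$, where $U$ and $B$ have $r$ orthonormal columns. Scaling the $k$ selected eigenvalues changes only the left side of the second condition. For fixed $U,B$, both conditions therefore hold for almost every $\lambda$.

### 4.1 Proof of Theorem 1

Let $\Theta$ be an orthogonal projector of rank $N-k$ with $\|V_*\Theta\|=\epsilon$. Put $\Delta_t=V_t-V_*$, $Y_t=\Delta_t\Theta$ and $Z_t=V_t-L_t$. Then
$$\Delta_{t+1}=(1-\alpha_t)\Delta_t+\alpha_tA(L_t-V_*)+\alpha_tw_t.\tag{4}$$
Write $L_t=Q_tV_t$ with $Q_t$ an orthogonal projector. The two terms of
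$$(L_t-V_*)\Theta=Q_tY_t-(I-Q_t)V_*\Theta$$
are orthogonal. Also, $\|Z_t\|\le\|V_t\Theta\|$ by Eckart–Young. Hence
$$\|(L_t-V_*)\Theta\|^2\le\|Y_t\|^2+\epsilon^2,\qquad \|Z_t\|\le\|Y_t\|+\epsilon.\tag{5}$$

Adding $\zeta_t$ to $\Delta_t$ removes the noise from (4), at the cost of a term $\alpha_t\zeta_t$. So $y_t=\|(\Delta_t+\zeta_t)\Theta\|$ satisfies
$$y_{t+1}\le(1-\alpha_t)y_t+\alpha_t\Big(\gamma\sqrt{y_t^2+\epsilon^2}+o(1)\Big).$$
The map $y\mapsto\gamma\sqrt{y^2+\epsilon^2}$ is an increasing contraction on $[0,\infty)$, with fixed point $\gamma\epsilon/\sqrt{1-\gamma^2}$. This value bounds $\limsup y_t$, and (5) gives
$$\limsup\|Z_t\|\le\Big(1+\frac{\gamma}{\sqrt{1-\gamma^2}}\Big)\epsilon\le\frac{\sqrt2\,\epsilon}{\sqrt{1-\gamma^2}}.$$
Apply the same argument to (4), now using $\|A(L_t-V_*)\|\le\gamma(\|\Delta_t\|+\|Z_t\|)$. It gives $\limsup\|\Delta_t\|\le\gamma H\limsup\|Z_t\|$. Since $2\gamma^2\le1+\gamma$, the theorem follows. ∎

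### 4.2 Proof of Theorem 2

The elements of $\partial\phi(V)$ are the matrices $V\Pi$, where $\Pi$ is an average of projectors onto leading $k$-dimensional right singular subspaces. Such a $\Pi$ is the identity on singular directions above $\sigma_k(V)$ and zero on those below. Diagonalizing it on the remaining singular space gives $b_j$ and $\pi_j$. The equation $V=R+AV\Pi$ then becomes the stated formula.

Conversely, a vector in $[0,1]^N$ with sum $k$ is the mean of the indicator of a random $k$-set $S$. For the stated shares, $S$ always selects $k$ leading singular directions. Writing $\Pi_S=\sum_{j\in S}b_jb_j^\top$, we obtain
$$X=V\Pi=\mathbb E L_S,\qquad L_S=V\Pi_S\in\mathbb P^k(V).\tag{6}$$
This proves the characterization.

If $V_t\to V$, then $L_t$ approaches the convex set $\partial\phi(V)$, and so does its average $X_t$. Since $\xi_t\to0$, every limit point $X$ of $X_t$ satisfies $V=R+AX$.

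Now let $P$ be symmetric, and define
$$F(X)=\phi^*(X)-\tfrac12\langle X,AX\rangle-\langle R,X\rangle,$$
$$g(X)=\phi^*(X)+\phi(R+AX)-\langle R+AX,X\rangle\ge0.$$
The iterates are bounded by Theorem 1. Convexity of $\phi^*$ gives
$$F(X_{t+1})-F(X_t)\le\alpha_t\big[\phi^*(L_t)-\phi^*(X_t)-\langle R+AX_t,L_t-X_t\rangle\big]+C\alpha_t^2.$$
By (2), the bracket equals $-g(X_t)+\langle\xi_t,L_t\rangle+\phi(V_t-\xi_t)-\phi(V_t)$. Therefore
$$F(X_{t+1})\le F(X_t)-\alpha_tg(X_t)+C\alpha_t(\|\xi_t\|+\alpha_t).\tag{7}$$
Lemma 1 yields $\sum_t\alpha_tg(X_t)<\infty$. Since $|g(X_{t+1})-g(X_t)|\le C\alpha_t$, it follows that $g(X_t)\to0$. By (2), every limit point is an equilibrium. ∎

### 4.3 Proof of the Upper Bounds in Theorem 3

Part (c) follows from Theorem 1 and Lemma 2. For (a) and (b) we use the next lemma, also proved in the Appendix.

**Lemma 3.** Let $P$ be symmetric and $\bar V$ stable. Then every $X\in\partial\phi(\bar V)$ with $\bar V=R+AX$ is a local minimum of $F$.

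Take $X=\mathbb EL_S$ as in (6).

**Part (a).** Fix a set $S$ of positive probability. By (2), for $0\le\tau\le1$,
$$F(X+\tau(L_S-X))=F(X)-\tfrac{\tau^2}2\langle L_S-X,A(L_S-X)\rangle.$$
Since $A\succeq0$, local minimality forces $AL_S=AX$. Thus $\bar V=R+AL$, where $L=\bar V\Pi$ and $\Pi=\Pi_S$ is a projector. Multiplying by $\Pi$ and by $I-\Pi$, and using $\Pi\bar V^\top\bar V(I-\Pi)=0$, we get
$$L=V_*\Pi,\qquad \bar V(I-\Pi)=R(I-\Pi),\qquad \Pi K(I-\Pi)=0.\tag{8}$$

For every rank-$k$ orthogonal projector $\Pi'$, we have $F(V_*\Pi')=-\frac12\operatorname{tr}(K\Pi')$. Suppose that $\Pi$ includes an eigenvector of $K$ with eigenvalue $\lambda$ and omits one with eigenvalue $\lambda'>\lambda$. Rotating the first toward the second gives projectors $\Pi(\tau)$ with
$$F(V_*\Pi(\tau))=F(L)-\tfrac12(\lambda'-\lambda)\sin^2\tau.\tag{9}$$
Lemma 3, applied to $L$, excludes this. So $\Pi$ selects the $k$ largest eigenvalues. Since $H^{-1}I\preceq M\preceq I$,
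$$\|L-V_*\|^2\le H\operatorname{tr}\big(K(I-\Pi)\big)\le H\operatorname{tr}(K\Theta)\le H\epsilon^2.\tag{10}$$
Finally, $\bar V-V_*=A(L-V_*)$.

**Part (b).** Rotate the tasks so that $b_j$ is the standard basis vector $e_j$. The columns $v_j$ of $\bar V$ are then orthogonal, with decreasing norms $\sigma_j$. Put $\nu_j=1-\pi_j$ and $Z=\bar V-X$. From $R=MX+Z$ we get
$$V_*=X+M^{-1}Z,\qquad V_*-\bar V=M^{-1}AZ.\tag{11}$$
It therefore suffices to prove $\|Z\|\le4\epsilon$.

We perturb the random matrix $L_S$ without increasing its rank. Fix $j$ and a vector $x$ supported on $\{i:\sigma_i\ge\sigma_j\}$, and write $x_S=\Pi_Sx$. Set
$$L_S(\tau)=\Big(L_S+\tfrac\tau4\mathbf 1_{j\notin S}\,v_jx_S^\top\Big)\big(I+\tau xe_j^\top\big).$$
The first factor has nonzero columns only in $S$, so the rank is at most $k$. The increment $D=L_S(\tau)-L_S$ equals
$$\tau\big(D_1+\tfrac14D_2\big)+\tfrac{\tau^2}4\mathbf 1_{j\notin S}\|x_S\|^2v_je_j^\top,$$
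where $D_1=\bar Vx_Se_j^\top$ and $D_2=\mathbf 1_{j\notin S}v_jx_S^\top$.

By convexity, $\phi^*(\mathbb EL_S(\tau))\le\frac12\mathbb E\|L_S(\tau)\|^2$. Equality holds at $\tau=0$ by (2). So, for small $\tau$,
$$0\le F(\mathbb EL_S(\tau))-F(X)\le\mathbb E\langle L_S-\bar V,D\rangle+\tfrac12\mathcal Q(D),$$
where $\mathcal Q(D)=\mathbb E\|D\|^2-\langle\mathbb ED,A\,\mathbb ED\rangle$. This quadratic form satisfies $0\le\mathcal Q(D)\le2\,\mathbb E\|D\|^2$.

Both $D_1$ and $D_2$ are orthogonal to $L_S-\bar V$. With $\mu=\mathbb E[\mathbf 1_{j\notin S}\|x_S\|^2]$, the terms of order $\tau^2$ give
$$\tfrac12\sigma_j^2\mu\le\mathcal Q\big(D_1+\tfrac14D_2\big)\le2\mathcal Q(D_1)+\tfrac14\sigma_j^2\mu.$$
Thus $\sigma_j^2\mu\le8\mathcal Q(D_1)$. A direct computation gives
$$\mathcal Q(D_1)=\|Xx\|_M^2+\sum_i\pi_i\nu_i\sigma_i^2x_i^2.$$
Since $\Pr(i\in S,\ j\notin S)\ge\nu_j-\nu_i$, and $\sigma_i\ge\sigma_j$ on the support of $x$,
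$$\nu_j\sigma_j^2\|x\|^2\le8\|Xx\|_M^2+\sum_i(8\pi_i\nu_i+\nu_i)\sigma_i^2x_i^2.$$
On the other hand, (11) and $M^{-1}\succeq I/2$ give
$$\|V_*x\|_M^2\ge\|Xx\|_M^2+\sum_i\big(2\pi_i\nu_i+\tfrac12\nu_i^2\big)\sigma_i^2x_i^2.$$
Because $8\pi_i\nu_i+\nu_i=9\pi_i\nu_i+\nu_i^2$, we conclude that
$$\nu_j\sigma_j^2\|x\|^2\le8\|V_*x\|_M^2\le16\|V_*x\|^2.$$

By Courant–Fischer, $\nu_j\sigma_j^2\le16\,\sigma_i(V_*)^2$ for every $i\le\#\{l:\sigma_l\ge\sigma_j\}$. Let $n=\#\{l:\sigma_l\ge\sigma_k\}$. For $j>n$ we have $\nu_j=1$. For $j\le n$, only indices with $\sigma_j=\sigma_k$ have $\nu_j\neq0$, and these $\nu_j$ sum to $n-k$. Hence
$$\|Z\|^2=\sum_j\nu_j^2\sigma_j^2\le16(n-k)\,\sigma_n(V_*)^2+16\sum_{j>n}\sigma_j(V_*)^2\le16\epsilon^2.\qquad∎$$

### 4.4 Proof of Theorem 4

Call $V$ a *fixed point* if $V=R+AL$ for some $L\in\mathbb P^k(V)$.

**Limit points are fixed points.** Put $\Phi_t=\frac12\langle X_t,AX_t\rangle-\phi(V_t)$. We have $R+AL_t-V_t=A(L_t-X_t)-\xi_t$, so convexity of $\phi$ gives
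$$\Phi_{t+1}\le\Phi_t-\alpha_t\langle L_t-X_t,A(L_t-X_t)\rangle+\alpha_t\langle L_t,\xi_t-w_t\rangle+C\alpha_t^2.$$
The last two terms form convergent series almost surely. Since $A^2\preceq A$, we get $\sum_t\alpha_t\|A(L_t-X_t)\|^2<\infty$.

Suppose that some limit point is not a fixed point. The graph of $\mathbb P^k$ is closed, so $\|R+AL_t-V_t\|\ge c$ whenever $V_t$ lies in a small ball around that point. The increments of $V_t$ are $\mathcal O(\alpha_t)$, so the step sizes spent in this ball have infinite sum. This is a contradiction.

**The iterates converge.** Every fixed point satisfies (8). Since $k<r$,
$$\sigma_k(V_*\Pi)\ge\|R(I-\Pi)\|_{\rm op}>0.$$
So $\Pi$ projects onto $k$ eigenvectors of $K$ with positive eigenvalues, and there are finitely many fixed points. The limit set is connected, so $V_t$ converges to one of them. By assumption it has no tie at rank $k$, and $\phi$ is smooth near it.

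**Other fixed points are unstable.** Let $\bar V=R+AL$ be a fixed point with $\Pi\ne\Pi_*$, and put
$$\psi(U)=\tfrac12\|U\|^2-\phi(R+A^{1/2}U).$$
Its gradient vanishes at $A^{1/2}L$. For $\operatorname{rank}L'\le k$, the definition of $\phi$ gives $\psi(A^{1/2}L')\le F(L')$, with equality at $L$. By (9), the Hessian $I-A^{1/2}\nabla^2\phi(\bar V)A^{1/2}$ has a negative eigenvalue. Hence the Jacobian $A\nabla^2\phi(\bar V)-I$ of (3) has a positive eigenvalue.

We now use Pemantle (1990, Theorem 1). It concerns recursions $x_{t+1}=x_t+\alpha_t(f(x_t)+w_t)$ with $\alpha_t\asymp1/t$, $f\in C^2$ and martingale differences $w_t$. Suppose that $f(\bar x)=0$ and that $Df(\bar x)$ has an eigenvalue with positive real part. Suppose also that, near $\bar x$, the noise is bounded and $\langle w_t,u\rangle^+$ has conditional mean at least $c$ for every unit vector $u$. Then $\Pr(x_t\to\bar x)=0$.

Our noise meets this condition, because it is centered, locally bounded and has covariance at least $cI$. A path converging to $\bar V$ eventually stays where the drift is smooth, so we may extend the drift smoothly elsewhere. Thus $\Pi=\Pi_*$ almost surely. Optimality follows from Eckart–Young applied to $M^{1/2}V_*$, and the error bound follows from (10). ∎

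## 5 Worst-Case Examples

This section proves the lower bounds in Theorem 3. Parts (b) and (c) use equilibria at which two directions share one slot. We first state a stability test for such equilibria, proved in the Appendix.

Let $N=3$, let $u_1,u_2,u_3\in\mathbb R^d$ be orthonormal, and let $0<\sigma\neq1$. Take $(\pi,k)=(1,2)$ if $\sigma>1$, and $(\pi,k)=(0,1)$ if $\sigma<1$. Define
$$\bar V=[\sigma u_1,u_2,u_3],\qquad\bar\Pi=\operatorname{diag}(\pi,\tfrac12,\tfrac12),\qquad R=\bar V-A\bar V\bar\Pi.\tag{12}$$
Then $\bar V$ is an equilibrium. For $\operatorname{Re}z\ge1$, put
$$G_{ij}(z)=u_i^\top(zI-\pi A)^{-1}Au_j,\qquad T_{ij}(z)=u_i^\top(zI-\tfrac12A)^{-1}Au_j.$$

**Lemma 4.** Suppose that $u_3^\top A^lu_i=u_i^\top A^lu_3=0$ for $i=1,2$ and $l\ge1$, and that
$$\kappa=u_2^\top Au_2+u_3^\top Au_3<0.$$
Suppose also that, for $j=2,3$ and $\operatorname{Re}z\ge1$,
$$(T_{22}+T_{33})\big(2|\sigma^2-1|-\sigma^2T_{11}-G_{jj}\big)+\sigma^2T_{12}T_{21}\ne0.\tag{13}$$
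Then $\bar V$ is stable.

**Example for (a).** Let $P=\frac12\mathbf 1\mathbf 1^\top$ on two states, with $u_1=(1,-1)^\top/\sqrt2$ and $u_2=(1,1)^\top/\sqrt2$. Take $k=1$ and $R=[u_1,\rho u_2]$, where $0<\rho<H^{-1/2}$. Then $\bar V=R$ is an equilibrium.

For a perturbation $v=[v_1,v_2]$, write $v_{ij}=u_i^\top v_j$. The derivative of $A\mathbb P^1$ at $\bar V$ is
$$v\longmapsto\gamma\,\frac{v_{21}+\rho v_{12}}{1-\rho^2}\,u_2e_1^\top .$$
Its only nonzero eigenvalue is $\gamma/(1-\rho^2)<1$, so $\bar V$ is stable. Since $V_*=[u_1,\rho Hu_2]$, we have $0<\epsilon\le1$ and $\|\bar V-V_*\|=\gamma H\rho$. Let $\rho\uparrow H^{-1/2}$.

**Example for (b).** Let $P=\frac{1+\beta}3\mathbf 1\mathbf 1^\top-\beta I$ on three states. In (12), take $u_1=\mathbf 1/\sqrt3$, any orthonormal completion $u_2,u_3$, and $\sigma=\frac12$. Then $\kappa=-2\gamma\beta$, $T_{12}=0$, and
$$T_{22}=T_{33}=-\frac{\gamma\beta}{z+\gamma\beta/2}\ne0.$$
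The second factor in (13) is
$$\frac32-\frac{\gamma}{4(z-\gamma/2)}+\frac{\gamma\beta}z,$$
whose real part is at least $1$. So $\bar V$ is stable.

Here $V_*=[\frac H2u_1,\rho u_2,\rho u_3]$, with $\rho=(1+\gamma\beta/2)/(1+\gamma\beta)\le1$. Thus $0<\epsilon\le\sqrt2$ and $\|\bar V-V_*\|\ge\gamma H/2$.

**Example for (c).** We build two tasks with nearly parallel value functions that nevertheless hold one and a half slots. The third task is left with half a slot and loses almost all its long-term value.

Let $H$ be large, $\eta=H^{-3}$ and $n=\lceil4\log_2H\rceil$. Choose an integer $m\ge n$ with $\gamma^m\le1/H$. The chain consists of two deterministic cycles. Their state indicators satisfy $P\chi_l=\chi_{l+1}$ for $l\in\mathbb Z_{2m}$, and $P\chi'_l=\chi'_{l+1}$ for $l\in\mathbb Z_{n+1}$. In (12), take $\sigma=2$ and
$$y=\sum_{l=1}^m\gamma^l\chi_l-\chi_{-1},\qquad u_1=\frac y{\|y\|},\qquad u_2=\chi_0,\qquad u_3=\frac{\chi'_0-\eta\chi'_1}{\sqrt{1+\eta^2}}.$$
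Note that $H/4\le\|y\|^2\le H$.

*Stability.* The vector $u_3$ lives on its own cycle, which gives the first hypothesis of Lemma 4. For $1\le l<n$,
$$u_2^\top A^lu_2=0,\qquad u_3^\top A^lu_3=-\frac{\gamma\eta\,\mathbf 1_{l=1}}{1+\eta^2},$$
$$u_2^\top A^lu_1=-\frac{\gamma\,\mathbf 1_{l=1}}{\|y\|},\qquad u_1^\top A^lu_2=\frac{\gamma^{2l}}{\|y\|}.$$
In particular, $\kappa<0$. In the series $T_{ij}=\sum_{l\ge1}2^{1-l}z^{-l}u_i^\top A^lu_j$, the terms with $l\ge n$ have total modulus at most $4H^{-4}/|z|$. Uniformly on $\operatorname{Re}z\ge1$, and up to factors $1+\mathcal O(1/H)$, we therefore have
$$T_{22}+T_{33}\simeq-\frac{\gamma\eta}z,\qquad T_{21}\simeq-\frac\gamma{\|y\|z},\qquad T_{12}\simeq\frac{\gamma^2}{\|y\|(z-\gamma^2/2)}.$$
If (13) failed, then
$$\big(z-\tfrac{\gamma^2}2\big)\big(6-4T_{11}-G_{jj}\big)=-\frac{4\gamma^2}{\eta\|y\|^2}\big(1+\mathcal O(1/H)\big).$$
The right side has real part at most $-H^2$. Since $|T_{11}|\le2/|z|$ and $|G_{jj}|\le H/|z|$, the left side is $6z+\mathcal O(H)$, with real part at least $-\mathcal O(H)$. This is impossible for large $H$, so $\bar V$ is stable.

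*Error.* Identity (11) holds at every equilibrium, and gives
$$V_*=\bar V+\tfrac12M^{-1}A\,[0,u_2,u_3].$$
The first column is $2y/\|y\|$. The second is
$$\tfrac12y+\Big(\chi_0+\tfrac12\chi_{-1}+\tfrac12\sum_{l>m}\gamma^l\chi_l\Big),$$
and the vector in parentheses has norm at most $2$. Testing $V_*$ on $(\|y\|/4,-1,0)^\top$ gives
$$\epsilon=\sigma_3(V_*)\le\frac8{\|y\|}\le\frac{16}{\sqrt H}.$$
Also $\epsilon>0$, because only the second column has a $\chi_0$ component and the third is nonzero on the other cycle.

Projecting the third column of $V_*-\bar V$ onto the constants of the short cycle gives
$$\|\bar V-V_*\|\ge\frac{\gamma H(1-\eta)}{2\sqrt{(n+1)(1+\eta^2)}}\ge\frac H{4\sqrt n}.$$
The ratio is therefore at least $H^{3/2}/(64\sqrt n)$. This completes the proof of Theorem 3. ∎

The chain in (c) can be made irreducible and aperiodic. Mix $P$ with a sufficiently small multiple of the uniform kernel, and redefine $R$ by (12). The two properties established in the proof of Lemma 4, attraction to the tie and exponential stability along it, persist under small perturbations.

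## 6 Discussion and Future Work

Running ordinary TD to convergence and then truncating once has error $\epsilon$. Linear TD with oracle features has error at most $H^{1/2}\epsilon$. Truncating inside the loop matches the second guarantee on symmetric chains with nonnegative spectrum, and can be polynomially worse otherwise. Two questions remain open.

- **The Logarithmic Gap.** Theorem 3(c) determines the exponent $3/2$. We do not know whether its factor $\sqrt{\log H}$ can be removed.

- **Typical Trajectories.** Our results are asymptotic, and the basin of the equilibrium in (c) may be very small. For symmetric chains with negative eigenvalues, we also have not shown that noise avoids every unstable equilibrium. Such a result would extend the $\mathcal O(H\epsilon)$ bound beyond stable limits.

## 7 Appendix

### Proof of Lemma 1

Put $\delta_t=\mathbb E\|\Delta_t\|^2$ and $\upsilon_t=\mathbb E\|Y_t\|^2$. Equations (4) and (5), with convexity of the square, give
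$$\upsilon_{t+1}\le(1-\alpha_t/H)\upsilon_t+\alpha_t\epsilon^2+C\alpha_t^2(1+\delta_t),$$
$$\delta_{t+1}\le(1-\alpha_t/H)\delta_t+2\alpha_tH(\upsilon_t+\epsilon^2)+C\alpha_t^2(1+\delta_t).$$
Hence $m_t=\delta_t+4H^2\upsilon_t$ satisfies
$$m_{t+1}\le\Big(1-\frac{\alpha_t}{2H}+C\alpha_t^2\Big)m_t+C\alpha_t.$$
Since $\sum_t\alpha_t^2\le1+a$, the sequence $m_t$ is bounded with the stated uniformity. The martingale $\sum_t\alpha_tw_t$ is then bounded in $L^2$, so $\zeta_t\to0$ almost surely.

Next, $\xi_{t+1}=(1-\alpha_t)\xi_t+\alpha_tw_t$. This gives $\mathbb E\|\xi_t\|^2=\mathcal O(t^{-c})$ for some $c>0$, and hence $\sum_t\alpha_t\|\xi_t\|<\infty$ almost surely. Finally,
$$\xi_{t+1}+\zeta_{t+1}=(1-\alpha_t)(\xi_t+\zeta_t)+\alpha_t\zeta_t,$$
so $\xi_t\to0$. ∎

### Proof of Lemma 2

Let $\mathcal B$ be a closed ball of radius $\rho$ around $\bar V$ from which solutions converge uniformly. Measure time by accumulated step size.

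We first record a tracking property. For any $T,\delta>0$ there is $\eta>0$ such that the following holds. If $V_t\in\mathcal B$ and $\alpha_j+\|\zeta_j\|\le\eta$ for all $j\ge t$, then for time $T$ the iterates stay within $\delta$ of a solution started in $\mathcal B$.

Indeed, $V_j+\zeta_j$ has increments $\alpha_j(R+AL_j-V_j)$. By Gronwall's inequality, its interpolations are uniformly bounded and Lipschitz on $[0,T]$. Every uniform limit as $\eta\to0$ solves (3), because $\partial\phi$ has a closed graph and convex values. Arzelà–Ascoli then gives the property by contradiction.

Choose $T$ so that solutions from $\mathcal B$ stay within $\rho/2$ of $\bar V$ after time $T$. Take $\eta\le1$ corresponding to $(T+1,\rho/2)$. By Doob's inequality and Lemma 1, $\sup_t(\alpha_t+\|\zeta_t\|)\le\eta$ with probability tending to one as $t_0\to\infty$. On this event, the iterates return to $\mathcal B$ at intervals of length between $T$ and $T+1$. Since $\alpha_t,\zeta_t\to0$, we can apply the tracking property at late returns with arbitrarily long horizons and small tolerances. This gives $V_t\to\bar V$. ∎

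### Proof of Lemma 3

Take $X'$ near $X$, and run (1) without noise from $X_0=X'$ and $V_0=R+AX'$. Then $\xi_t=0$, and the iterates are bounded uniformly in $t_0$ by Lemma 1. For large $t_0$, Lemma 2 gives $V_t\to\bar V$.

Any limit point $X''$ of $X_t$ lies in $\partial\phi(\bar V)$ and satisfies $AX''=AX$. By (2) and symmetry of $A$,
$$F(X'')=\tfrac12\langle X'',AX''\rangle-\phi(\bar V)=\tfrac12\langle X,AX\rangle-\phi(\bar V)=F(X).$$
Summing (7) gives $F(X)\le F(X')+C\sum_t\alpha_t^2$. Let $t_0\to\infty$. ∎

### Proof of Lemma 4

Near $\bar V$, let $b(V)$ be the smooth unit eigenvector of $V^\top V$ with $b(\bar V)=e_1$. Let $O(V)$ be a smooth orthonormal frame of its complement, with $O(\bar V)=[e_2,e_3]$. Let $W(V)$ be the traceless part of $O^\top V^\top VO$. The elements of $\partial\phi(V)$ are
$$V\Big(\tfrac12I+(\pi-\tfrac12)bb^\top+OpO^\top\Big).$$
Here $p$ is a traceless symmetric $2\times2$ matrix, indexed by $\{2,3\}$, with $\|p\|_{\rm op}\le\frac12$. If $W\ne0$, then $p=W/(2\|W\|_{\rm op})$. So (3) has the form $\dot V=f(V)+B(V)p$, with $f,B$ smooth and $f(\bar V)=0$.

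**Attraction to the tie.** For a perturbation $v$ with columns $v_j$, write $v_{ij}=u_i^\top v_j$. The derivative $DW(\bar V)v$ is the traceless part of $(v_{ij}+v_{ji})_{i,j\in\{2,3\}}$. Substituting $v=B(\bar V)p$ gives $\kappa p$. Hence
$$\dot W=\kappa p+\mathcal O(\|V-\bar V\|).$$
Near $\bar V$, it follows that $\frac d{dt}\|W\|\le\kappa/2<0$ whenever $W\ne0$. A solution starting at distance $\delta$ thus reaches the manifold $\{W=0\}$ in time $\mathcal O(\delta)$, having moved by $\mathcal O(\delta)$. It stays on the manifold while it remains near $\bar V$.

On the manifold, $\dot W=0$ determines $p$ as a smooth function of $V$ that vanishes at $\bar V$. The motion is therefore a smooth differential equation. It remains to show that its linearization has no eigenvalue $z-1$ with $\operatorname{Re}z\ge1$.

**Stability along the tie.** Let $v$ be a corresponding eigenvector, and let $p$ now denote the first variation of the control. Tangency means that $v_{22}=v_{33}$ and $v_{23}+v_{32}=0$. For $j=2,3$, the $(1,j)$ entry of the variation of $(\pi-\frac12)bb^\top$ is
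$$\omega_j=\frac{\sigma v_{1j}+v_{j1}}{2|\sigma^2-1|}.$$
The eigenvalue equations are
$$zv_1=A(\pi v_1+\omega_2u_2+\omega_3u_3),$$
$$zv_j=A\big(\tfrac12v_j+\sigma\omega_ju_1+p_{2j}u_2+p_{3j}u_3\big),\qquad j=2,3.$$
Solve these for the columns of $v$, and substitute into the definition of $\omega_j$ and the tangency conditions. Using $p_{33}=-p_{22}$ and $p_{32}=p_{23}$, we obtain, for $j=2,3$,
$$\big(2|\sigma^2-1|-\sigma^2T_{11}-G_{jj}\big)\omega_j-\sigma T_{12}\,p_{2j}=0,$$
$$\sigma T_{21}\,\omega_j+(T_{22}+T_{33})\,p_{2j}=0.$$
The determinant is the left side of (13). So $\omega_j=0$ and $p=0$, which forces $v=0$, a contradiction. The motion along the tie is therefore exponentially stable, and $\bar V$ is stable. ∎
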